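# A square-root law for the censoring bias of dynamic treatment regime estimators with indefinite-horizon survival outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized survival random forests estimate a dynamic treatment regime by appending future survival curves to each visit and applying a modified Kaplan–Meier estimator. We ask how this censoring adjustment behaves when it is repeated over many visits. We show that it is biased even under independent censoring, and can select a suboptimal regime from unlimited data. However, the bias does not compound: it vanishes as visits become more frequent. If the study length is $\tau$, the censoring hazard is at most $\lambda$, and visit lengths lie in $[\underline x,\bar x]$, then for frequent visits the worst-case loss in truncated mean survival time is asymptotic to
$$2\kappa\,\lambda\,\tau^{3/2}\big(\sqrt{\bar x}-\sqrt{\underline x}\big),\qquad \kappa\approx0.213,$$
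where $\kappa$ is the value of an optimal stopping problem for Brownian motion. We also obtain the exact worst-case constants for the reported value and survival curve. The upper bounds hold on arbitrary history spaces and require no smoothness.

*Some keywords:* Dynamic Treatment Regimes, Indefinite Horizon, Induced Dependent Censoring, Kaplan–Meier Estimator, Optimal Stopping, Q-learning

## 1 Introduction

In this paper, we determine the large-sample target of the dynamic treatment regime (DTR) estimator of She et al. (2025), and how far that target can be from optimal when patients have many visits. Their estimator was designed to keep errors from compounding over long trajectories. It nevertheless adjusts for censoring once at every visit, and each adjustment is fed into the next. Our question is whether the error of this adjustment accumulates.

The error arises as follows. A patient censored $c$ days into a visit is known to be alive and still waiting for the next visit. The estimator redistributes this patient's mass among all patients alive at $c$, including those who have already moved on. The two groups differ whenever visit length is prognostic.

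The adjustment was introduced by Cho et al. (2023) for finite horizons. She et al. (2025) extended it to indefinite horizons by pooling visits and refitting a single forest. Both papers state that the resulting curves and regime values are consistent. However, those arguments need the true survival curve to solve a population estimating equation (Proposition 7 of She et al.), and Section 4 shows that it need not.

Related failures of the Kaplan–Meier estimator are known as induced dependent censoring, notably for quality-adjusted survival (Gelber et al., 1989) and medical costs (Lin et al., 1997). Williams and Lagakos (1977) give conditions under which dependence between failure and censoring can be ignored. Our one-visit formula applies the weighting representation of Satten and Datta (2001). These works concern a single use of the estimator, without recursion or optimization. More recently, Kumar and Mouchtaki (2026) found the exact worst-case regret of a Kaplan–Meier policy, but for a single inventory decision in finite samples.

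In reinforcement learning, model errors are usually propagated with the simulation lemma, whose sharp form is due to Lobel and Parr (2024). It adds the errors of successive steps, which here gives a bound that does not shrink as visits become more frequent. Square-root accumulation of small changes of measure is also classical, through Pinsker's inequality, and Mertens and Zamir (1977) obtained an exact Gaussian constant in a related martingale problem. These tools do not apply directly, because the Kaplan–Meier weights depend on the future curves being computed.

To our knowledge, neither the target of this recursion nor its regret has been derived before. We show that, to leading order, the recursion is equivalent to discarding every censored visit. We then solve the resulting worst-case problem, including its constant, which turns out to be the value of a stopping problem studied by Miroshnichenko (1975).

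## 2 Methods

### 2.1 Data Notation and Assumptions

At visit $k$ a patient has history $H_k$ in a standard Borel space $\mathcal H$ and receives a treatment $A_k$ from a finite set $\mathcal A$. The history determines the time from baseline, $B_k=b(H_k)\in[0,\tau)$, with $B_1=0$. The uncensored visit length $V_k$ is the time to failure or to the next visit, whichever comes first.

We put $H_{k+1}=\dagger$ if the visit ends in failure, or ends at or after time $\tau$. Otherwise $B_{k+1}=B_k+V_k$. Let $K$ be the last visit and $T=B_K+V_K$, so that $T\wedge\tau$ is the truncated failure time. Given a censoring time $C_k$, we observe $X_k=V_k\wedge C_k$ and $\delta_k=I(V_k\le C_k)$, and we observe $H_{k+1}$ only if $\delta_k=1$.

**Assumption 1 (Sufficient history).** Given the past and $(H_k,A_k)=(h,a)$, the pair $(V_k,H_{k+1})$ has a law $P(\cdot\mid h,a)$. This law is the same in the data and under every regime, and every treatment has positive probability in the data.

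**Assumption 2 (Bounded visits).** We have $\underline x\le V_k\le\bar x$, where $0<\underline x\le\bar x\le\tau$.

**Assumption 3 (Conditionally independent censoring).** Given $(H_k,A_k)=(h,a)$, the time $C_k$ is independent of the past and of $(V_k,H_{k+1})$. It has hazard $\lambda_C(t\mid h,a)\le\lambda$ and survival function $G(t\mid h,a)$.

The full history may be used as $H_k$. We write $\mathcal M$ for the class of models satisfying Assumptions 1–3 with given $(\tau,\lambda,\underline x,\bar x)$. A regime $\pi:\mathcal H\to\mathcal A$ has survival curve $S^\pi(t)=P^\pi(T>t)$ for $t<\tau$, and value $\mathcal V(\pi)=E^\pi(T\wedge\tau)$. An optimal regime is denoted by $\pi^*$.

We also use the *complete-case model*, in which each transition is conditioned on that visit being uncensored:
$$P^\circ(dv,dh'\mid h,a)=\frac{G(v\mid h,a)\,P(dv,dh'\mid h,a)}{E\{G(V\mid h,a)\mid h,a\}}.$$
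Values in this model are denoted by $\mathcal V^\circ(\pi)$. Finally, put
$$\ell=\bar x-\underline x,\qquad \sigma=\sqrt{\bar x}-\sqrt{\underline x},\qquad \theta=\lambda\sigma\sqrt\tau,\qquad N=\lceil\tau/\bar x\rceil,\qquad r_N=\frac{1+\log N}{\sqrt N}.$$
A patient who survives the study has at least $N$ visits.

### 2.2 Method Overview

Each refit of the forest has three steps.

1. **Augmentation.** An observed visit $i$ that leads to a next history $H_i'$ receives the curve $S_i(t)=\hat S^*(t-X_i\mid H_i')$, where $\hat S^*$ is the current optimized curve. Every other visit receives $S_i(t)=I(X_i>t)$.

2. **Censoring adjustment.** In each terminal node, formed from the observed histories and treatments, compute
$$\hat S(t\mid h,a)=\prod_{s\le t}\Big\{1+\frac{\sum_i\delta_i\,dS_i(s)}{\sum_iS_i(s-)}\Big\}.\tag{1}$$
This is the estimator of Cho et al. (2023), as given in the supplement of She et al. (2025).

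3. **Optimization.** Choose $\hat\pi(h)$ to maximize $\int_0^{\tau-b(h)}\hat S(t\mid h,a)\,dt$, and set $\hat S^*(\cdot\mid h)=\hat S(\cdot\mid h,\hat\pi(h))$.

Survival curves equal one at negative times, and $0/0=0$. The product (1) at time $t$ uses only information up to $t$, so it does not matter whether a last visit is followed beyond $\tau$.

The *target* of the algorithm is obtained by replacing node averages with conditional expectations given $(h,a)$. Explicitly, draw $(V,H')$ and $C$ given $(h,a)$. Let $L=V+L'$, where, given $(V,H',C)$, the variable $L'$ has survival curve $\tilde S^*(\cdot\mid H')$, and $L'=0$ if $H'=\dagger$. With $Y=\delta L+(1-\delta)C$, define the product integral
$$\tilde S(t\mid h,a)=\prod_{s\le t}\Big\{1-\frac{P(Y\in ds,\ \delta=1)}{P(Y\ge s)}\Big\}.\tag{2}$$
Step 3, with ties broken in a fixed order, then defines $\tilde\pi(h)$ and $\tilde S^*(\cdot\mid h)$.

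Each visit advances time by at least $\underline x$. The target is therefore well defined by backward induction, and population refitting reaches it from any initialization within $\lceil\tau/\underline x\rceil$ iterations. The curve and value that the algorithm reports are
$$\tilde S_1(t)=E\,\tilde S^*(t\mid H_1),\qquad \tilde{\mathcal V}=\int_0^\tau\tilde S_1(t)\,dt.$$

## 3 Theoretical Properties

### 3.1 Bias of the survival curves

We first verify that the target is the limit of the estimator in finite models, which include all of our examples and lower bounds. We then identify the target in Theorem 1 and bound its bias in Theorem 2. All proofs are in the Supplementary Material.

**Lemma 1 (Convergence to the target).** Suppose that Assumptions 1–3 hold, that histories and visit lengths take finitely many values, and that every history can be reached. Suppose that treatments tied for the population maximum at a history have the same transition and censoring laws there. If the terminal nodes are the individual pairs $(h,a)$, then after $\lceil\tau/\underline x\rceil$ refits, almost surely, $\hat S\to\tilde S$ uniformly as the number of independent patients grows, and eventually $\mathcal V(\hat\pi)=\mathcal V(\tilde\pi)$.

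Let $P^\circ_{h,a}$ denote the law of a complete-case trajectory that starts at $h$, receives $a$, and follows $\tilde\pi$ afterwards.

**Theorem 1 (Target of the forest).** Suppose that Assumptions 1–3 hold, and let $\varepsilon=4e^{2\lambda\ell}\lambda\ell\,(2+\log N)$.

(a) For each $(h,a)$, suppressed on the right-hand side,
$$\tilde S(t\mid h,a)=E\Big\{\frac{G(V)}{\tilde G(L)}I(L>t)\Big\},$$
where
$$\tilde G(t)=\exp\Big\{-\int_0^t\rho(u)\lambda_C(u)\,du\Big\},\qquad \rho(u)=\frac{G(u)P(V>u)}{P(Y>u)}\in[0,1].$$

(b) For each baseline history $h$, each $a$ and each $t$,
$$0\le\tilde S(t\mid h,a)-P^\circ_{h,a}(T>t)\le\varepsilon.$$

(c) For every regime $\pi$, we have $\mathcal V^\circ(\pi)\le\tilde{\mathcal V}\le\mathcal V^\circ(\tilde\pi)+\tau\varepsilon$.

When visits are frequent, $\varepsilon=O(\theta r_N)$, whereas the bias below has order $\theta$. To leading order, redistributing the censored visits therefore has the same effect as deleting them.

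Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Throughout, $c_0$ denotes a sufficiently large universal constant.

**Theorem 2 (Bias of the optimized survival curve).** Suppose that Assumptions 1–3 hold. Then, for $0\le t<\tau$,
$$\big|\tilde S_1(t)-S^{\tilde\pi}(t)\big|\le\theta\Big\{\varphi(0)\sqrt{t/\tau}+c_0r_N\Big\}.$$

### 3.2 Regret of the estimated regime

Let $c_*\approx0.639$ be the unique positive root of $c^3\Phi(c)=(1-c^2)\varphi(c)$, and put
$$\kappa=\tfrac23\,c_*^3\,e^{c_*^2/2}\approx0.213.$$
This is the supremum of $E\int_0^\zeta\mathbb W(t)\,dt$ over stopping times $\zeta\le1$ of a Brownian motion $\mathbb W$. We use only the explicit formula.

**Theorem 3 (Square-root law).** Suppose that Assumptions 1–3 hold. Then
$$\big|\tilde{\mathcal V}-\mathcal V(\tilde\pi)\big|\le\tau\theta\,(\kappa+c_0r_N),\qquad \mathcal V(\pi^*)-\mathcal V(\tilde\pi)\le\tau\theta\,(2\kappa+c_0r_N).$$

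Integrating Theorem 2 would give $\frac23\varphi(0)\approx0.266$ in place of $\kappa$. No model can be worst at all times simultaneously, because a patient who has failed cannot return. This constraint produces the stopping problem.

**Theorem 4 (Sharpness).** Consider any sequence of parameters $(\tau,\lambda,\underline x,\bar x)$ with $N\to\infty$ and $0<\theta\to0$. Then, for each fixed $\alpha\in(0,1)$,
$$\sup_{\mathcal M}\frac{\mathcal V(\pi^*)-\mathcal V(\tilde\pi)}{\tau\theta}\to2\kappa,\qquad \sup_{\mathcal M}\frac{|\tilde{\mathcal V}-\mathcal V(\tilde\pi)|}{\tau\theta}\to\kappa,\qquad \sup_{\mathcal M}\frac{|\tilde S_1(\alpha\tau)-S^{\tilde\pi}(\alpha\tau)|}{\theta}\to\varphi(0)\sqrt\alpha.$$
The limits are attained by models covered by Lemma 1, with two treatments and completely independent exponential censoring. Their histories consist of the first treatment, the number of previous visits, and the time from baseline.

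Note that
$$\theta=\lambda\tau\,\big(1-\sqrt{\underline x/\bar x}\big)\sqrt{\bar x/\tau}.$$
If $\lambda\tau>0$ and $\underline x/\bar x<1$ are held fixed, the worst-case regret is thus of exact order $\tau/\sqrt N$. It decreases with the number of visits even though the censoring hazard is unchanged. The next result also covers heavy censoring.

**Corollary 1 (Threshold).** There are universal constants $c_1>0$ and $N_0$ such that, whenever $N\ge N_0$,
$$c_1\tau\min(\theta,1)\le\sup_{\mathcal M}\{\mathcal V(\pi^*)-\mathcal V(\tilde\pi)\}\le\tau\min(\theta,1).$$

With many visits, the regret is therefore uniformly negligible relative to $\tau$ if and only if $\tau\ll(\lambda\sigma)^{-2}$. In the worst case, prognosis depends sharply on visit timing. Smooth dependence improves the rate from $N^{-1/2}$ to $N^{-1}\log N$.

**Corollary 2 (Smooth prognosis).** Suppose that Assumptions 1–3 hold. Suppose also that $v\mapsto E^\pi(T\wedge\tau\mid H_k=h,A_k=a,V_k=v)$ is $\Gamma$-Lipschitz for all $(h,a)$ and $\pi\in\{\pi^*,\tilde\pi\}$. Then
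$$\mathcal V(\pi^*)-\mathcal V(\tilde\pi)\le c_0\,\lambda\tau\ell\,(1+\Gamma+\log N).$$

## 4 Example with Two Visits

Let $\tau=4$ and randomize a binary treatment. The first visit lasts $1$ or $2$ with equal probability and never ends in failure. In the second visit, whose treatment has no effect, the patient either fails at time $3$ from baseline or survives to $\tau$. The probabilities of surviving are as follows.

| | $V_1=1$ | $V_1=2$ | True average | Target |
|---|---|---|---|---|
| $A_1=0$ | 0.9 | 0.1 | 0.5 | $19/30$ |
| $A_1=1$ | 0.6 | 0.6 | 0.6 | 0.6 |

Let $C_k-1$ be exponential with rate $\log2$, independently of everything else. Then $G(1)=1$ and $G(2)=1/2$. The history space is finite, observed visit lengths lie in $[1,3]$, and the probabilities of surviving and of remaining uncensored are bounded away from zero.

At the second visit, (1) is an ordinary Kaplan–Meier estimator and is consistent. At the first visit, all censoring occurs before any failure. Thus (2) weights the two visit lengths in the ratio $2:1$ rather than $1:1$, which gives the last column. By Lemma 1, the estimator eventually selects $A_1=0$, whose value is $3.5$, while the optimal value is $3.6$.

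The example also locates the gap in the earlier consistency argument. The estimating function of She et al. (2025) is
$$\delta\,S_2(t-X\mid H_2)+(1-\delta)\Big\{\frac{S(t)}{S(X)}\wedge1\Big\}-S(t).$$
For $A_1=0$ and $3\le t<4$, its mean at the true curve is
$$\tfrac12(0.9)+\tfrac14(0.1)+\tfrac14(0.5)-0.5=0.1,$$
whereas their Proposition 7 asserts that it is zero.

## 5 Discussion

The censoring adjustment used in stochastic augmentation is biased, but frequent or regular visits protect against the bias. To indicate the scale, take $\tau=1000$ days and $\lambda=1/1000$ per day. The leading term $2\kappa\tau\theta$ is about 60 days for visit lengths between 1 and 30 days, and about 12 days for lengths between 25 and 35 days. These are worst-case leading terms, and they do not estimate the error in any particular study.

Established methods remove the bias. One can replace (1) by the node average of $\delta_iS_i(t)/\hat G(X_i-)$, where $\hat G$ is the Kaplan–Meier estimator of the censoring distribution computed from the pairs $(X_i,\delta_i)$ *before* augmentation. The population recursion is then exact, since $E\{\delta f(V,H')/G(V)\}=Ef(V,H')$ for every bounded $f$. This is in the spirit of Gill (1980) and Goldberg and Kosorok (2012).

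A limitation is that our results describe the target of the forest. We prove convergence to that target only in finite models. With continuous histories, the sampling and smoothing errors of the forest are additional.

---

# Supplementary Material

Let $\mathcal F_k$ contain the trajectory up to and including $(H_k,A_k)$, and write $E_k=E(\cdot\mid\mathcal F_k)$. The letter $C$ without a subscript denotes the censoring time in the proof of Theorem 1 and a universal constant thereafter. We repeatedly use
$$\ell\le2\sigma\sqrt{\bar x},\qquad \bar x/\tau\le2/N,\qquad \lambda\ell\le3\theta/\sqrt N.\tag{S1}$$

## Proof of Theorem 1

**Part (a).** Fix $(h,a)$. By backward induction, we may assume that $L$ is a bounded random variable. Separating the cases $V>t$ and $V\le t$ gives
$$R(t):=P(Y>t)=E\{G(V\wedge t)I(L>t)\}.$$
Consequently,
$$R(t)\ge G(t)P(V>t),\qquad R(t)\ge E\{G(V)I(L>t)\}.\tag{S2}$$
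The first inequality gives $\rho\le1$. Also $\rho=0$ on $[\bar x,\infty)$, so $\tilde G\ge e^{-\lambda\bar x}$.

We have $P(Y\in dt,\delta=0)=G(t)P(V>t)\lambda_C(t)\,dt$. The cumulative hazard of $Y$ is therefore the sum of the one in (2) and the continuous function $\int_0^t\rho\lambda_C$. Taking product integrals gives
$$R=\tilde S\,\tilde G.\tag{S3}$$
Hence $\tilde S$ vanishes exactly when $R$ does, and
$$-d\tilde S(t)=\frac{\tilde S(t-)}{R(t-)}P(Y\in dt,\delta=1)=\frac{E\{G(V);\,L\in dt\}}{\tilde G(t)}.$$
Integrating over $(t,\infty)$ proves (a). It also shows that $\tilde S$ is the survival curve of a bounded variable, which continues the induction.

**Part (b).** We compare the two recursions at one visit, and then sum along the trajectory.

*Step 1: one visit.* Let $S^\circ=1-F^\circ$ be the survival curve of $L$ when $(V,H')$ is drawn from $P^\circ(\cdot\mid h,a)$ and $L'$ is still drawn from $\tilde S^*(\cdot\mid H')$. Put $\Delta=\tilde S-S^\circ$.

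For $t\ge\underline x$, let $g(t)=\tilde G(\underline x)/\tilde G(t)$. Then $1\le g\le e^{\lambda\ell}$ and $0\le g'\le\lambda e^{\lambda\ell}\rho$ almost everywhere, and
$$g(L)=1+\int_{\underline x}^{\bar x}I(L>u)\,g'(u)\,du.$$
By (a) and $\tilde S(0)=1$, we have $\tilde S(t)=E^\circ\{g(L)I(L>t)\}/E^\circ g(L)$. Therefore
$$\Delta(t)=\frac{\operatorname{cov}^\circ\{g(L),I(L>t)\}}{E^\circ g(L)}=\frac{1}{E^\circ g(L)}\int_{\underline x}^{\bar x}F^\circ(u\wedge t)\,S^\circ(u\vee t)\,g'(u)\,du\ \ge0.$$
For $u\ge\underline x$, the second inequality in (S2) and the bound $G(u)\le e^{\lambda\ell}G(V)$ give
$$S^\circ(u)\rho(u)\le\frac{G(u)P(V>u)}{EG(V)}\le e^{\lambda\ell}P^\circ(V>u).$$
Moreover, $\int_{\underline x}^{\bar x}P^\circ(V>u)\,du=E^\circ V-\underline x\le(\ell/\bar x)E^\circ V$. Combining these bounds, for all $t$,
$$0\le\Delta(t\mid h,a)\le e^{2\lambda\ell}\lambda\ell\;\frac{E^\circ(V\mid h,a)}{\bar x}\;F^\circ(\bar x\mid h,a).\tag{S4}$$

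*Step 2: summing over visits.* Iterating $\tilde S(t\mid h,a)=E^\circ\tilde S^*(t-V\mid H')+\Delta(t\mid h,a)$ gives, for every starting history,
$$\tilde S(t\mid h,a)=P^\circ_{h,a}\{T-b(h)>t\}+E^\circ_{h,a}\sum_{k\le K}\Delta\big(t+b(h)-B_k\mid H_k,A_k\big).\tag{S5}$$
All summands are nonnegative, which proves the lower bound in (b).

Subtracting the first summand from both sides shows that $S^\circ(t\mid h,a)\ge P^\circ_{h,a}\{T-b(h)>t\}$ for every $(h,a)$. Along the trajectory, this yields
$$F^\circ(\bar x\mid H_k,A_k)\le P^\circ_{h,a}(T-B_k\le\bar x\mid\mathcal F_k).$$
Put $\mu_k=E_k^\circ V_k$. By (S4), the last term of (S5) is at most
$$e^{2\lambda\ell}\lambda\ell\;E^\circ_{h,a}\sum_{k\le K}\frac{\mu_k}{\bar x}\,I(T-\bar x\le B_k<T).\tag{S6}$$

*Step 3: visits close to the end.* Cover $[0,\tau)$ by the $N$ intervals $I_j=[(j-1)\bar x,j\bar x)$, and let
$$Z_j=\sum_{k\le K}\frac{\mu_k}{\bar x}I(B_k\in I_j).$$
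Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $E_k^\circ\exp\{(\mu_k/2-V_k)/\bar x\}\le1$. The event $\{k\le K,\ B_k\in I_j\}$ belongs to $\mathcal F_k$, so the product of these exponentials over the visits starting in $I_j$ has mean at most one.

Those visits have total length at most $2\bar x$. Hence $E^\circ e^{Z_j/2}\le e^2$, and Jensen's inequality gives
$$E^\circ\max_jZ_j\le2\log(Ne^2)=2(2+\log N).$$
The interval $[T-\bar x,T)$ meets at most two of the $I_j$. Thus (S6) is at most $\varepsilon$, which proves (b).

**Part (c).** Let $\tilde v(h)=\int_0^{\tau-b(h)}\tilde S^*(t\mid h)\,dt$ and $\tilde v(\dagger)=0$. The definition of $\tilde\pi$ and the inequality $\Delta\ge0$ imply, for every $a$,
$$\tilde v(h)\ge E^\circ\big[V\wedge\{\tau-b(h)\}+\tilde v(H')\mid h,a\big].$$
Iterating this along $\pi$ gives the first inequality. Integrating (b) with $a=\tilde\pi(h)$ gives the second. $\Box$

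## Proof of Lemma 1

Time from baseline strictly increases, so each patient contributes at most one observation to each node. The strong law of large numbers therefore applies within nodes.

We use backward induction on $b(h)$. Suppose that the optimized curves at all possible next histories converge. The curves $S_i$ with $\delta_i=1$ jump only at sums of possible visit lengths, which form a fixed finite set. Thus (1) is a finite product of factors in $[0,1]$.

Each factor with $R(s-)>0$ converges to the corresponding factor of (2). If $R(s-)=0$, then $\tilde S(s-)=0$ by (S3), so the preceding product already converges to zero. Hence $\hat S(\cdot\mid h,a)$ converges uniformly.

Since $\mathcal A$ is finite, $\hat\pi(h)$ is eventually a population maximizer. All such maximizers have the same laws, and hence the same curve. This completes the induction and proves both claims. $\Box$

## Proof of Theorems 2 and 3

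By Theorem 1, it is enough to bound the bias of the complete-case model. We do so through three propositions.

**Proposition 1.** If $V\in[\underline x,\bar x]$ and $f$ is 1-Lipschitz, then $\operatorname{var}f(V)\le\operatorname{var}V\le\sigma^2EV$.

*Proof of Proposition 1.* The first inequality follows by writing a variance as half the mean squared difference of two independent copies. For the second, put $\mu=EV$. Since $E(\bar x-V)(V-\underline x)\ge0$,
$$\operatorname{var}V\le(\bar x-\mu)(\mu-\underline x)=\sigma^2\mu-\big(\mu-\sqrt{\underline x\bar x}\big)^2.\qquad\Box$$

For a standard normal $Z$ and $p\in\{1,3\}$, let
$$\Psi_p(x,s)=E(x+\sqrt s\,Z)_+^p.$$
These functions are convex in $x$ and satisfy $\partial_s\Psi_p=\frac12\partial_x^2\Psi_p$ for $s>0$. Direct integration gives
$$\Psi_3(c,1)=(c^3+3c)\Phi(c)+(c^2+2)\varphi(c).$$
The derivative of $c/\Psi_3(c,1)$ has the sign of $(1-c^2)\varphi(c)-c^3\Phi(c)$. This expression is positive at zero, strictly decreasing on $[0,1]$, and negative on $[1,\infty)$. The ratio is therefore maximal at $c_*$, where it equals $\beta:=c_*^3/\{3\varphi(c_*)\}$. By scaling,
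$$sx\le\beta\Psi_3(x,s),\ \text{ with equality at }x=c_*\sqrt s,\qquad\text{and}\qquad\beta\Psi_3(0,s)=\kappa s^{3/2}.\tag{S7}$$

**Proposition 2.** Let $V_k$ and $D_k$ be $\mathcal F_{k+1}$-measurable, and let $K\ge1$ be a bounded random index with $\{K\ge k\}\in\mathcal F_k$. Suppose that on $\{K\ge k\}$,
$$0\le V_k\le\bar x,\quad \sum_{j<k}V_j\le t,\quad |D_k|\le2\sqrt{\bar x},\quad E_kD_k=0,\quad E_kD_k^2\le E_kV_k.$$
Put $T=\sum_{k\le K}V_k$, $M=\sum_{k\le K}D_k$ and $s_1=t+2\bar x$. Then
$$EM_+\le\varphi(0)\sqrt{s_1}+\sqrt{\bar x}\log(s_1/\bar x),\qquad E\{(t-T)_+M\}\le\kappa s_1^{3/2}+18\beta\sqrt{\bar x}\,s_1.$$

*Proof of Proposition 2.* We use Lindeberg's method. Let $x_k=\sum_{j<k}D_j$ and $s_k=s_1-\sum_{j<k}V_j$. Then $s_k\ge2\bar x$ for $k\le K$, and $s_{K+1}\ge\bar x$.

Write $\chi_p=\frac12\partial_x^2\Psi_p\ge0$. For $s\ge2\bar x$, let $\omega_p(s)$ be the supremum of $|\chi_p(x',s')-\chi_p(x,s)|$ over $|x'-x|\le2\sqrt{\bar x}$ and $s-\bar x\le s'\le s$. Taylor's theorem in $x$, followed by the mean value theorem in $s$, gives
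$$\Psi_p(x+D,s-V)-\Psi_p(x,s)\le\partial_x\Psi_p(x,s)\,D+\chi_p(x,s)(D^2-V)+\omega_p(s)(D^2+V).$$
Taking conditional expectations and summing, we obtain
$$E\Psi_p(M,s_{K+1})\le\Psi_p(0,s_1)+2E\sum_{k\le K}\omega_p(s_k)V_k.\tag{S8}$$

For $p=1$, we have $\chi_1=\varphi(x/\sqrt s)/(2\sqrt s)$. Hence $|\partial_x\chi_1|\le1/(8s)$ and $|\partial_s\chi_1|\le1/(8s^{3/2})$, so
$$\omega_1(s)\le\frac{\sqrt{\bar x}}{4s}+\frac{\bar x}{8(s-\bar x)^{3/2}}\le\frac{\sqrt{\bar x}}{2s}.$$
Also $V_k/s_k\le\log(s_k/s_{k+1})$ and $M_+\le\Psi_1(M,s_{K+1})$. The first claim follows from (S8).

For $p=3$, we have $\chi_3=3\Psi_1$. Since $|\Psi_1(x',s')-\Psi_1(x,s)|\le|x'-x|+|\sqrt{s'}-\sqrt s|$, it follows that $\omega_3\le9\sqrt{\bar x}$. By (S7),
$$(t-T)_+M\le s_{K+1}M_+\le\beta\Psi_3(M,s_{K+1}).$$
The second claim follows from (S8) and $T\le s_1$. $\Box$

**Proposition 3.** For every regime $\pi$ and $0\le t<\tau$,
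$$|P^{\circ,\pi}(T>t)-S^\pi(t)|\le\theta\big\{\varphi(0)\sqrt{t/\tau}+Cr_N\big\},\qquad |\mathcal V^\circ(\pi)-\mathcal V(\pi)|\le\tau\theta\big(\kappa+CN^{-1/2}\big).$$

*Proof of Proposition 3.* If $\theta=0$, then $P^\circ=P$, so assume $\theta>0$. For $u\in[0,1]$, let $P^u$ be the trajectory law under $\pi$ with transitions proportional to $G(v\mid h,a)^uP(dv,dh'\mid h,a)$. This interpolates between $P$ and $P^\circ$. Put
$$\Lambda_k=-\log G(V_k\mid H_k,A_k),\qquad D_k=\frac{\Lambda_k-E_k^u\Lambda_k}{\lambda\sigma},\qquad M=\sum_{k\le K}D_k.$$
Given $\mathcal F_k$, the variable $\Lambda_k$ is a $\lambda$-Lipschitz function of $V_k$. Proposition 1 and (S1) therefore give $E_k^uD_k^2\le E_k^uV_k$ and $|D_k|\le\ell/\sigma\le2\sqrt{\bar x}$.

The likelihood ratio $dP^u/dP^0$ has a bounded number of factors, each smooth in $u$ with bounded derivative. Its logarithmic derivative is $-\lambda\sigma M$. For every bounded function $f$ of the trajectory, it follows that
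$$\frac{d}{du}E^uf=-\lambda\sigma\,E^u(fM).\tag{S9}$$

First take $f=T\wedge\tau$. Since $E^uM=0$, we have $E^u(fM)=-E^u\{(\tau-T)_+M\}$. Apply Proposition 2 with $t=\tau$ to both $D_k$ and $-D_k$. Integrating (S9) and using (S1) gives the bound for the value.

Next take $f=I(T>t)$. Let $K_t$ be the last visit with $B_k\le t$, and put $M'=\sum_{k\le K_t}D_k$. The first $K_t$ visits determine $f$, so $E^u(fM)=E^u(fM')$. Since $0\le f\le1$ and $E^uM'=0$, the absolute value of this expectation is at most $E^uM'_+$. Proposition 2 with index $K_t$, together with (S9) and (S1), gives the bound for the curve. $\Box$

We now prove the theorems. If $\lambda\ell>1$, then $\theta r_N>1/3$ by (S1), and all claims are trivial for $c_0\ge3$. Otherwise, (S1) gives $\varepsilon\le C\theta r_N$.

Theorem 2 and the first bound of Theorem 3 then follow from Theorem 1(b) and Proposition 3 with $\pi=\tilde\pi$. For the regret, write
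$$\mathcal V(\pi^*)-\mathcal V(\tilde\pi)=\{\mathcal V(\pi^*)-\mathcal V^\circ(\pi^*)\}+\{\mathcal V^\circ(\pi^*)-\mathcal V^\circ(\tilde\pi)\}+\{\mathcal V^\circ(\tilde\pi)-\mathcal V(\tilde\pi)\}.\tag{S10}$$
Proposition 3 bounds the outer terms, and Theorem 1(c) bounds the middle term by $\tau\varepsilon$. $\Box$

## Proof of Theorem 4

The upper limits follow from Theorems 2 and 3, so we construct models that attain them. Rescale time so that $\tau=1$, which leaves $\theta$ and $N$ unchanged. Then $\bar x\to0$, $\theta=\lambda\sigma\to0$, $\lambda\ell\to0$ and $\varepsilon=o(\theta)$.

*Step 1: visit lengths and censoring.* Let censoring be exponential with rate $\lambda$. Let $V_1,V_2,\dots$ be independent, each taking the values $\underline x$ and $\bar x$ with mean $m=\sqrt{\underline x\bar x}$. Their variance is $\sigma^2m$. We continue this sequence beyond the end of the trajectory, and put
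$$W_k=\frac1\sigma\sum_{j\le k}(V_j-m),\qquad J=\lfloor1/m\rfloor.$$
The variable $W_k$ is determined by $k$ and the time at which visit $k$ ends. Its increments have mean zero, variance $m$ and size at most $2\sqrt{\bar x}$. By the functional central limit theorem, $W_{\lfloor t/m\rfloor}$ converges in law on $[0,1]$ to a Brownian motion $\mathbb W$.

In the complete-case model, the $V_j$ remain independent. Since they take two values, their relative density is affine:
$$\frac{e^{-\lambda V}}{Ee^{-\lambda V}}=1-\eta(V-m),\qquad e^{-\lambda\ell}\le\eta/\lambda\le e^{\lambda\ell}.$$
Expand the product of the first $J$ densities as $1-\eta\sigma W_J+\Xi$. The terms of this expansion are orthogonal, so
$$E\Xi^2=(1+\eta^2\sigma^2m)^J-1-J\eta^2\sigma^2m=O(\theta^4).$$
Let $K'\le J$ be a stopping time for $(V_j)$, and let $f\in[0,1]$ be determined by $V_1,\dots,V_{K'}$. Then $E(fW_J)=E(fW_{K'})$ and $EW_{K'}^2\le1$. Consequently, uniformly in $f$ and $K'$,
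$$E^\circ f-Ef=-\theta\,E(fW_{K'})+o(\theta).\tag{S11}$$

*Step 2: the survival curve.* Let treatment have no effect, and put $K'=\lfloor\alpha/m\rfloor$. The patient fails at the end of visit $K'$ if $W_{K'}<0$, and otherwise survives the study. Then $I(T>\alpha)=I(W_{K'}\ge0)$. By (S11), Theorem 1(b) and uniform integrability,
$$\tilde S_1(\alpha)-S^{\tilde\pi}(\alpha)=-\theta E(W_{K'})_++o(\theta)=-\theta\varphi(0)\sqrt\alpha+o(\theta).$$

*Step 3: two treatments with opposite biases.* Let $\mathcal A=\{-1,+1\}$, and let only the first treatment matter. Define $K_a$ as the first $k\in\{1,\dots,J\}$ for which
$$aW_k\ge c_*\sqrt{1-km},$$
with $K_a=J$ if there is none. A patient with $A_1=a$ fails at the end of visit $K_a$, unless the study has already ended. The truncated failure time is
$$f_a=(K_am+\sigma W_{K_a})\wedge1.$$

Let $\zeta$ be the first time in $[0,1]$ at which $\mathbb W(t)\ge c_*\sqrt{1-t}$, with $\zeta=1$ if there is none. Before $\zeta$, the path is strictly below the boundary. On $\{\zeta<1\}$, it almost surely goes strictly above the boundary immediately afterwards, by the strong Markov property. The continuous mapping theorem therefore gives, for both signs,
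$$(K_am,\ aW_{K_a})\to(\zeta,\mathbb W(\zeta))\quad\text{in law}.$$

The process $\Psi_3(\mathbb W(t),1-t)$ is a bounded martingale up to $\zeta$. Furthermore,
$$\beta\Psi_3(\mathbb W(\zeta),1-\zeta)=(1-\zeta)\mathbb W(\zeta).$$
For $\zeta<1$, this is the equality case of (S7). For $\zeta=1$, we have $\mathbb W(1)\le0$, and both sides vanish. Optional stopping gives $E\{(1-\zeta)\mathbb W(\zeta)\}=\kappa$, and hence $E\{\zeta\mathbb W(\zeta)\}=-\kappa$.

Since $\sigma\to0$ and $EW_{K_a}^2\le1$, it follows that $Ef_a\to E\zeta>0$ and $E(f_aW_{K_a})\to-a\kappa$. By (S11),
$$E^\circ f_a-Ef_a=a\kappa\theta+o(\theta).\tag{S12}$$

*Step 4: making the wrong treatment appear better.* Fix $\xi\in(0,2\kappa)$. Modify arm $a$ so that, independently with probability $p_a$, the first visit ends in failure. The true value of the arm becomes
$$q_a=(1-p_a)Ef_a+p_am.$$
Both $Ef_a$ have the same positive limit, and $m\to0$ and $\theta\to0$. We can therefore choose $p_{+1},p_{-1}\to0$ so that eventually
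$$q_{-1}-q_{+1}=(2\kappa-\xi)\theta.$$

We have $|E^\circ V_1-m|=\eta\sigma^2m=o(\theta)$. By (S12) and Theorem 1(b), the target thus assigns arm $a$ the value $q_a+a\kappa\theta+o(\theta)$. Arm $+1$ appears better by $\xi\theta+o(\theta)$ and is eventually selected. Hence
$$\mathcal V(\pi^*)-\mathcal V(\tilde\pi)=(2\kappa-\xi)\theta,\qquad \tilde{\mathcal V}-\mathcal V(\tilde\pi)=\kappa\theta+o(\theta).$$
Letting $\xi\downarrow0$ proves the lower limits.

Each model has finitely many reachable histories of the stated form. Ties occur only between treatments with identical laws, so Lemma 1 applies. $\Box$

## Proof of Corollary 1

The upper bound follows from Theorem 3, since $2\kappa+c_0r_N\le1$ for large $N$ and the regret never exceeds $\tau$.

Theorem 4 holds along every admissible sequence. There are therefore universal constants $\theta_0\in(0,1]$ and $N_0$ such that the worst-case regret is at least $\kappa\tau\theta$ whenever $\theta\le\theta_0$ and $N\ge N_0$. If $\theta>\theta_0$, then $\mathcal M$ contains the class with the smaller hazard bound $\lambda\theta_0/\theta$. The lower bound follows with $c_1=\kappa\theta_0$. $\Box$

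## Proof of Corollary 2

The claim is trivial if $\lambda\ell>1$, so assume otherwise. Fix $\pi\in\{\pi^*,\tilde\pi\}$, and let $f_k$ be the Lipschitz function in the statement at $(H_k,A_k)$.

Given $(H_k,A_k,V_k)$, the next history has the same law under $P$ and $P^\circ$. Telescoping the true conditional value along a complete-case trajectory therefore gives
$$\mathcal V^\circ(\pi)-\mathcal V(\pi)=E^{\circ,\pi}\sum_{k\le K}\big\{E_k^\circ f_k(V_k)-E_kf_k(V_k)\big\}.$$
The density of the true transition with respect to the complete-case transition is $w_k(v)=G(v)^{-1}/E_k^\circ\{G(V_k)^{-1}\}$. It is $\lambda e^{\lambda\ell}$-Lipschitz on $[\underline x,\bar x]$.

The $k$th summand equals $-\operatorname{cov}_k^\circ\{f_k(V_k),w_k(V_k)\}$. By the Cauchy–Schwarz inequality and Proposition 1, its absolute value is at most $\Gamma\lambda e^{\lambda\ell}\sigma^2E_k^\circ V_k$. Since $T\le2\tau$ and $\sigma^2\le\ell$,
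$$|\mathcal V^\circ(\pi)-\mathcal V(\pi)|\le2e\,\Gamma\lambda\ell\tau.$$
Substituting into (S10) and applying Theorem 1(c) completes the proof. $\Box$
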